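# Parameterized Hardness of Approximation for Non-Uniform Buy-at-Bulk Network Design under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-uniform multicommodity buy-at-bulk network design when the number $h$ of pairs is small and the number $n$ of vertices is large. The junction trees of Chekuri, Hajiaghayi, Kortsarz and Salavatipour (FOCS '06) pass from this problem to its single-source case, at a logarithmic loss in density. The single-source case can be solved exactly in time $2^{O(h)}n^{O(1)}$. We ask whether a logarithmic loss can be avoided when the running time may depend arbitrarily on $h$.

Assuming the Exponential Time Hypothesis (ETH), it cannot, up to a factor $\log\log h$: no algorithm with running time $f(h)\,n^{O(1)}$ has ratio $o(\log h/\log\log h)$. This holds in undirected graphs with edge costs and unit demands. A ratio of $O(\log h)$ is known in polynomial time. Under the same hypothesis, we determine the trade-off between cost and length for the version with a common length budget, up to a constant factor in the exponent.

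## 1 Introduction

In buy-at-bulk network design, capacity on an edge becomes cheaper per unit as more of it is used. We work with the two-cost form of the non-uniform problem. The input is an undirected graph $G=(V,E)$ on $n$ vertices, a fixed cost $c_e\ge0$ and a length $\ell_e\ge0$ for each edge, and $h$ pairs $s_it_i$ with demands $d_i$. The task is to choose $E'\subseteq E$ minimizing
$$c(E')+\sum_{i=1}^h d_i\,\ell_{E'}(s_i,t_i),$$
where $\ell_{E'}$ is distance using only edges of $E'$. As in [6], we call this problem MC-BB, and we call it SS-BB when all pairs share a source.

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [6] obtained the first poly-logarithmic approximation for MC-BB using *junction trees*. These are partial solutions that route some of the pairs through a common root. They showed that some junction tree costs $O(\log h)\cdot\mathrm{OPT}/h$ per pair served, and that finding one is essentially a single-source problem. Part of their ratio pays for solving that problem approximately.This part disappears when $h$ is small. Dynamic programming over sets of terminals solves SS-BB exactly in time $2^{O(h)}n^{O(1)}$ [12, 13]. It therefore also finds the best junction tree, and it solves Steiner forest, the case of MC-BB with zero lengths. The loss in passing from many sources to one remains. Is it a defect of junction trees, or must every method pay it? We show that nearly all of it must be paid.

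**Theorem 1.1** *Assume ETH. For every $a\ge1$ there is an $\eta>0$ such that, for every sufficiently large fixed $h$, no $O(n^a)$-time algorithm approximates MC-BB on $h$ pairs within $\eta\log h/\log\log h$. In particular, for no function $f$ is there an $o(\log h/\log\log h)$-approximation in time $f(h)\,n^{O(1)}$. This holds even if all demands are $1$ and every edge has $c_e=0$ or $\ell_e=0$.*

Gholami and Hajiaghayi [15] recently gave an $O(\log h)$-approximation in polynomial time. Under ETH, arbitrary dependence on $h$ can thus improve their ratio by at most a factor $O(\log\log h)$. Simulating oracle calls by the dynamic program gives the following.

**Corollary 1.2** *Assume ETH. No polynomial time algorithm for MC-BB has ratio $o(\log h/\log\log h)$, even with an oracle that finds optimum SS-BB solutions and min-density junction trees in instances whose number of terminals is bounded by a function of $h$.*

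We also treat the *budgeted* problem of [6, Section 6]. Given $L>0$, it asks to minimize $c(E')$ subject to $\ell_{E'}(s_i,t_i)\le L$ for all $i$. An $(\alpha,\beta)$-approximation has cost at most $\alpha\,\mathrm{OPT}$ and distances at most $\beta L$.

**Theorem 1.3** *Assume ETH. For every $a\ge 1$ there is an $\eta>0$ such that, for every sufficiently large fixed $h$ and every $1\le\beta\le\eta\log h/\log\log h$, the budgeted problem on $h$ pairs has no $(h^{\eta/\beta},\beta)$-approximation in time $O(n^a)$.*

For $\beta\ge6$ in this range, junction trees and standard region growing give an $(h^{O(1/\beta)},\beta)$-approximation in time $2^{O(h)}n^{O(1)}$ (Proposition 5.1). So the exponent $1/\beta$ has the right order.

**Related Work:** The first non-trivial approximation for MC-BB is due to Charikar and Karagiozova [5]. Andrews [1] proved $\Omega(\log^{1/2-\epsilon}n)$ hardness unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. With costs on vertices, Set Cover gives $\Omega(\log h)$ hardness already for one source, and with costs on edges the natural LP has integrality gap $\Theta(\log h)$ [15]. These bounds do not apply to running time $f(h)n^{O(1)}$. Indeed, the last two hold for single-source instances, which can be solved exactly in that time. We know of no earlier result that excludes even ratio $2$ for MC-BB in that time.

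Babay, Dinitz and Zhang [4] classified the parameterized complexity of the budgeted problem when the length bound must be met exactly. Dinur and Manurangsi [11] proved parameterized hardness polynomial in $h$ for *directed* Steiner networks under Gap-ETH; see also [8]. Directions and exact length bounds can force a route to follow an intended path. Our routes are undirected and may be almost $\log h$ times longer than intended.

Several of our tools are borrowed.

- Random graphs of large girth were used for network design hardness in [1, 9], and their local sparsity was used in [2].
- Reductions with few variables whose labels are large partial assignments appear in [11].
- Storing data throughout a ball is the idea behind Dinur's graph powering [10].
- Splitting constraints into coordinatewise and linear ones is used in [16], and products in algebraic-geometry codes are used in [7, 19].
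- The rank argument in Claim 4.4 is the sampling argument of Karger, Klein and Tarjan [18].

### 1.1 Overview of Ideas

We start from a *base graph* $H$ of degree about $\Delta$ and girth more than $2g$, where $g$ is the desired gap. Each vertex $u$ of $H$ has a terminal and many *labels*. Joining the terminal to a label is expensive. Consistent labels of adjacent vertices are joined by free edges of length $1$. Each edge of $H$ is a demand pair. A consistent labeling gives a cheap solution.

The converse fails for ordinary constraint systems, for two reasons. First, a route can change its label by walking back and forth over free edges. Second, it can change its label at the terminals of other pairs. A cheap solution therefore certifies only an approximate agreement between labels up to distance $g$ apart, and the solution itself chooses which labels these are.

We encode an assignment as a table with $B=O(g\log\Delta)$ entries, so that a small constant fraction of the entries certifies satisfiability. A label holds a much smaller fraction, and a step in $H$ replaces only $O(\log\Delta)$ of them. Labels at distance at most $g$ thus share most of their entries. The analysis then has three steps.

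1. Small subgraphs of $H$ are sparse. Hence shared entries must be *popular*, meaning that very many purchased labels hold them.
2. The replacements along edges are random. Hence many purchased labels have enough popular entries nearby to form a certificate.
3. No label can store a whole certificate, so each vertex checks a very short linear fingerprint of it. One fingerprint is easy to fool. But there are few popular entries, so checks at different vertices imply one another, and they cannot all be fooled.

**Organization:** Section 2 fixes notation and parameters. Section 3 constructs the base graph and the encoding. Section 4 gives the reduction and proves Theorems 1.1 and 1.3. Section 5 gives the matching algorithm for the budgeted problem, and Section 6 lists open problems.

## 2 Preliminaries

Logarithms are to base $2$, and $[r]=\{1,\dots,r\}$. Algorithms are deterministic. By the sparsification lemma [17], ETH is equivalent to the following statement: for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$. We also use the following theorem.

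**Theorem 2.1** [14] *For every prime power $r$ and every $i\ge1$ there is a function field over $\mathbb F_{r^2}$ with genus at most $r^i$ and at least $(r-1)r^i$ rational places.*

We take $r=4096$ and write $\mathbb F=\mathbb F_{2^{24}}$.

The construction depends on a power of two $q\ge256$ and integers $g\ge2$ and $\Delta$. Put $t=4\lceil\log\Delta\rceil$. Let $k$ be the least number $4096^i$, $i\geq1$, with $1024k\ge128qgt$. Define
$$B=1024k,\qquad R=B/q,\qquad K=B/64,\qquad X=2^B.$$
Then $R$ is an integer, and
$$R\ge128gt,\qquad B\le2^{19}qgt,\qquad X\ge\Delta^{512g}.\tag{1}$$
The parameters are *admissible* if $\Delta\ge2^{40}$ and $B\le\Delta^{1/10}$. We assume this throughout Section 3.

Elements of $[R]$ are *positions*. The $B$ elements of $[R]\times[q]$ are *blocks*.

## 3 Two lemmas for the reduction

### 3.1 A lemma for the base graph

The base graph has vertex set $[q]^R\times[X^{30}]$, of size $\nu\le X^{31}$. The first component of a vertex $u$ is its *word* $(u_1,\dots,u_R)$. Its set of blocks is
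$$S(u)=\{(j,u_j):j\in[R]\}.$$
A *profile* is a triple $(w,U,Q)$, where $w$ is a vertex, $U$ is a set of at most $gt$ positions, and $Q$ is a set of at most $K$ blocks. A path is *short* if it has at most $g$ edges.

**Lemma 3.1** *There is a graph $H$ on these vertices with the following properties.*

1. *$H$ has between $\Delta\nu/4$ and $\Delta\nu$ edges, maximum degree at most $2\Delta$, and girth greater than $2g$. The words of adjacent vertices differ in exactly $t$ positions.*
2. *For every set $Y$ of at most $X^{10}$ vertices, the short paths with both ends in $Y$ cover at most $4g|Y|$ edges.*
3. *Each profile can be assigned a set $F(w,U,Q)$ of fewer than $B$ edges so that the following holds. Let $(w,U,Q)$ and $(w',U',Q')$ be profiles such that $(j,w'_j)\in Q$ for all $j\notin U'$. Then any short path from $w$ to $w'$ lies in $F(w,U,Q)\cup F(w',U',Q')$.*

By property 1, the short paths from a given vertex form a tree. This tree has at most $(2\Delta)^{g+1}\le X$ vertices.

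Call two vertices *compatible* if their words differ in exactly $t$ positions. Every vertex is compatible with the same number $D\ge X^{30}$ of vertices. Let $H_0$ contain each compatible pair independently with probability $\Delta/D$. We prove the lemma through three claims about $H_0$.

**Claim 3.2** *With probability at least $0.8$, all degrees of $H_0$ lie in $[3\Delta/4,2\Delta]$ and $H_0$ has at most $\nu$ cycles of length at most $2g$.*

**Proof.** By Chernoff bounds, the degree condition fails with probability at most $2\cdot2^{31B}e^{-\Delta/32}<0.1$. The expected number of cycles of length $j$ is at most $\nu\Delta^j/D$. The sum over $j\le2g$ is less than $\nu/10$ by (1), and Markov's inequality applies. □

**Claim 3.3** *With probability at least $0.9$, $H_0$ has property 2.*

**Proof.** Suppose that a set $Y$ of size $r\le X^{10}$ violates the property. Start with the edgeless graph on $Y$. Add $4r$ short paths between vertices of $Y$, one at a time, each containing a new edge. This is possible because these paths cover more than $4gr$ edges in all.

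Each path has both ends in the current graph, so it increases the number of edges minus the number of vertices by at least one. The final graph therefore has $v\le4gr$ vertices and at least $v+3r$ edges. Every vertex is connected to $Y$. So the graph contains a spanning forest of $r$ rooted trees, together with $4r$ further edges.

There are at most $4^v$ ordered rooted forests on $v$ vertices. Each has at most $\nu^r\Delta^v$ copies in $H_0$ in expectation. The expected number of configurations as above is thus at most
$$\sum_{v\le4gr}\nu^r(4\Delta)^v\Big(\frac{v^2\Delta}{D}\Big)^{4r}
\le\Big(X^{31}(8\Delta)^{4g}(16g^2\Delta)^4X^{-40}\Big)^r\le X^{-8r}.$$
The sum over $r\ge1$ is less than $0.1$. □

For an edge $e$, let $J(e)$ be the set of $t$ positions in which its ends differ. Fix a profile $(w,U,Q)$ and a short path starting at $w$. For an edge $e$ of this path, traversed from $u$ to $v$, put
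$$Q_e=Q\cup\Big(\Big(U\cup\bigcup_{e'\text{ before }e}J(e')\Big)\times[q]\Big).$$
The edge $e$ is *marked* for the profile if at least $t/2$ of the blocks $(j,v_j)$, $j\in J(e)$, lie in $Q_e$. A tree rooted at $w$ of depth at most $g$ is *heavy* if at least half of its edges are marked, where marks are defined along paths from the root.

**Claim 3.4** *With probability at least $0.9$, every heavy tree in $H_0$, for every profile, has fewer than $B$ edges.*

**Proof.** By (1), $|Q_e|\le K+2gtq\le B/32$. Fix the path up to $u$, which determines $Q_e$, and choose $v$ uniformly among the vertices compatible with $u$. Reveal the $t$ new blocks of $v$ in random order. Given the earlier ones, each is uniform on a set of at least $(R-t)(q-1)\ge B/2$ blocks. So it lies in $Q_e$ with probability at most $1/16$. Hence $uv$ is marked with probability at most $2^t16^{-t/2}=2^{-t}$.

For a rooted tree with $s$ edges there are at most $4^s$ shapes and at most $2^s$ choices of marked edges. Embed the tree from the root downwards. For a fixed profile, the expected number of heavy trees with $s$ edges is at most
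$$8^s\,D^s\,2^{-ts/2}\,(\Delta/D)^s\le(8/\Delta)^s\le2^{-37s}.$$
There are at most $\nu2^R2^B\le X^{33}$ profiles. Summing over them and over $s\ge B$ gives at most $2X^{-4}<0.1$. □

**Proof of Lemma 3.1.** Choose $H_0$ satisfying all three claims. Delete one edge from each cycle of length at most $2g$, and call the result $H$. Properties 1 and 2 follow, and the conclusion of Claim 3.4 still holds.

For each profile, let $F(w,U,Q)$ be the edge set of a largest heavy tree in $H$. One exists, since the root alone is heavy. It has fewer than $B$ edges.

Take two profiles as in property 3 and a short path $\pi$ from $w$ to $w'$. We first show that every edge $e$ of $\pi$ is marked for one of the profiles. Let $e$ be traversed from $u$ to $v$, and let $j\in J(e)$. If $j$ lies neither in $U'$ nor in $J(e')$ for a later edge $e'$, then $(j,v_j)=(j,w'_j)\in Q$. If this holds for at least $t/2$ positions of $J(e)$, then $e$ is marked for the first profile. Otherwise $e$ is marked for the second profile, along the reversed path.

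Since the short paths from $w$ form a tree, the edges of $\pi$ in $F(w,U,Q)$ form a prefix of $\pi$. Likewise, those in $F(w',U',Q')$ form a suffix. Suppose that a nonempty segment $\sigma$ remains between them. At least half of its edges are marked for one of the two profiles. Attaching $\sigma$ to the tree of that profile gives a larger heavy tree, a contradiction. □

### 3.2 A lemma for the encoding

Let $\varphi$ be a 3-CNF formula with $N$ clauses, and put $m=\lceil5N/k\rceil$. A *table* assigns a vector $y_b\in\mathbb F^{3m}$ to every block $b$. Define
$$\Sigma=\{(x,x',x'')\in(\mathbb F^m)^3:\ x_ix'_i=x''_i\text{ for all }i\in[m]\}.$$

**Lemma 3.5** *For fixed parameters, one can compute in time polynomial in $N$ an affine space $\mathcal W$ of tables such that:*

1. *if $\varphi$ is satisfiable, some table in $\mathcal W$ has $y_b\in\Sigma$ for all blocks $b$;*
2. *if $\varphi$ is unsatisfiable, every table in $\mathcal W$ has $y_b\in\Sigma$ for fewer than $K$ blocks $b$.*

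**Proof.** We first express $\varphi$ by affine equations on triples $(\xi,\xi',\xi'')$ over $\mathbb F$, each required to satisfy $\xi\xi'=\xi''$.

- A variable uses one triple with $\xi=\xi'=\xi''$. This forces its value to be $0$ or $1$.
- A clause whose negated literals have values $l_1,l_2,l_3$ uses the triples $(l_1,l_2,\zeta)$ and $(\zeta,l_3,0)$.

This needs at most $5N$ triples. Pad with zero triples and arrange them in $m$ rows of $k$.

By Theorem 2.1 there is a function field over $\mathbb F$ of genus at most $k$ with at least $4095k$ rational places. It does not depend on $\varphi$. Choose distinct rational places $P_\infty,P_1,\dots,P_k$, and one further rational place $P_b$ for each block $b$. Let $\mathcal L_j$ be the Riemann–Roch space of the divisor $jP_\infty$.

The divisor $3kP_\infty-P_1-\dots-P_k$ has degree $2k$ and is therefore non-special. So evaluation at $P_1,\dots,P_k$ maps $\mathcal L_{3k}$ onto $\mathbb F^k$. Also, a nonzero function in $\mathcal L_{6k}$ has at most $6k<K$ zeros.

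Consider all choices of $A_i,A'_i\in\mathcal L_{3k}$ and $A''_i\in\mathcal L_{6k}$, for $i\in[m]$, whose values at $P_1,\dots,P_k$ satisfy the affine equations. Here $(A_i,A'_i,A''_i)$ supplies row $i$. Let $\mathcal W$ consist of the tables of their values at the places $P_b$.

If $\varphi$ is satisfiable, interpolate $A_i$ and $A'_i$ from a solution and put $A''_i=A_iA'_i$. This proves part 1.

Conversely, suppose that a table in $\mathcal W$ has $K$ values in $\Sigma$. Then each $A_iA'_i-A''_i\in\mathcal L_{6k}$ has $K$ zeros, so it is zero. All product constraints hold at $P_1,\dots,P_k$, and $\varphi$ is satisfiable. □

## 4 Hardness of MC-BB with few pairs

Both lower bounds follow from one reduction.

**Theorem 4.1** *For every $\epsilon>0$ there is an integer $C\geq 2$ with the following property. Fix integers $g\ge2$ and $\Delta\ge g^C$. There are integers $\nu$ and $h'$ with $\Delta\nu/4\le h'\le\Delta\nu\le\Delta^{Cg}$, and an algorithm that maps a 3-CNF formula $\varphi$ with $N$ clauses to a graph $G$ with $h'$ pairs in time $O(2^{\epsilon N})$. Every edge has $(c_e,\ell_e)\in\{(1,0),(0,1)\}$, every pair is at distance $1$ in $G$, and:*

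1. *if $\varphi$ is satisfiable, some $E'$ with $c(E')=\nu$ connects every pair at distance $1$;*
2. *if $\varphi$ is unsatisfiable, every $E'$ with $c(E')\le\sqrt\Delta\,\nu$ connects fewer than half of the pairs within distance $g$.*

In this section, hidden constants may depend on $\epsilon$, $g$ and $\Delta$, but not on $N$.

Choose a power of two $q\ge\max\{256,2^{21}/\epsilon\}$. By (1), $B\le2^{22}qg\log\Delta$. So if $C$ is large enough in terms of $q$, then $\Delta\ge g^C$ implies that the parameters are admissible and that $\Delta\nu\le X^{32}\le\Delta^{Cg}$.

Let $H$ be the graph of Lemma 3.1 and let $h'=|E(H)|$. This graph does not depend on $\varphi$ and is built into the algorithm.

### 4.1 The reduction

**Fingerprints.** Let $T$ be a set of $K$ blocks. There are at most $X$ such sets. The projection of $\mathcal W$ onto the blocks of $T$ is the zero set of an affine map into $\mathbb F^{3mK}$. Write this map as
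$$\Psi_T(y)=\sum_{b\in T}\psi_{T,b}(y_b),$$
with each $\psi_{T,b}$ affine.

Let $\Omega$ be the set of all maps $\omega:V(H)\to[X^4]$, and put $V_\omega=\omega^{-1}(1)$. For uniform $\omega$, the set $V_\omega$ contains each vertex independently with probability $X^{-4}$. Note that $|\Omega|=O(1)$.

Fix an $\mathbb F$-linear map $\mathrm{Enc}:\mathbb F^{3mK}\to(\mathbb F^\mu)^\Omega$ such that every nonzero message has more than $|\Omega|/2$ nonzero symbols and
$$\mu|\Omega|\le6mK+O(1).$$
To obtain one, take an extension of $\mathbb F$ with at least $|\Omega|$ elements. Pad the message, cut it into groups of $|\Omega|/2$ elements of the extension, and encode each group by a Reed–Solomon code of length $|\Omega|$.

For $b\in T$ and $y\in\mathbb F^{3m}$, define $\theta_{\omega,T,b}(y)=\mathrm{Enc}(\psi_{T,b}(y))_\omega$. By linearity,
$$\sum_{b\in T}\theta_{\omega,T,b}(y_b)=\mathrm{Enc}(\Psi_T(y))_\omega.\tag{2}$$

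**Labels.** A vertex $u$ of $H$ *sees* $\omega$ if some vertex of $V_\omega$ is within distance $g$ of $u$. Each vertex sees at most $X\cdot X^{-4}|\Omega|$ maps. A *label* of $u$ consists of:

- a value $y_b\in\Sigma$ for each $b\in S(u)$;
- for each $\omega$ seen by $u$ and each set $T$ of $K$ blocks, vectors $z_{\omega,T,b}\in\mathbb F^\mu$ for $b\in T$, such that
$$\sum_{b\in T}z_{\omega,T,b}=0\quad\text{and}\quad z_{\omega,T,b}=\theta_{\omega,T,b}(y_b)\ \text{ for all } b\in T\cap S(u).\tag{3}$$

We say that the label *holds* the $R$ *entries* $(b,y_b)$, $b\in S(u)$.

**The instance.** For each $u\in V(H)$, the graph $G$ has a terminal $\tau_u$ and one vertex for each label of $u$. It has two kinds of edges.

- A *terminal edge*, of cost $1$ and length $0$, joins $\tau_u$ to each label of $u$.
- For $uv\in E(H)$, a *label edge*, of cost $0$ and length $1$, joins a label of $u$ to a label of $v$ if they agree on every $y_b$ and every $z_{\omega,T,b}$ that both specify.

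The pairs are $\tau_u\tau_v$ for $uv\in E(H)$.

Every pair is at distance $1$. Indeed, choose arbitrary values in $\Sigma$ on $S(u)\cup S(v)$. Since $K>2R$, every $T$ has a block outside this set, so (3) can be satisfied for $u$ and $v$ simultaneously.

**Size.** The number of field elements in a label is at most
$$3mR+X^{-3}|\Omega|\cdot X\cdot K\mu\le4mR+O(1).$$
We have $mR\le5120N/q+R$ and $|\mathbb F|=2^{24}$. So a label has at most $2^{19}N/q+O(1)\le\epsilon N/4+O(1)$ bits. Listing all labels and testing all pairs of them takes time $O(2^{\epsilon N})$.

### 4.2 Analysis of the reduction

Suppose that $\varphi$ is satisfiable, and take a table $y$ as in part 1 of Lemma 3.5. Give each $u$ the label with values $y_b$ and vectors $z_{\omega,T,b}=\theta_{\omega,T,b}(y_b)$. Condition (3) follows from (2). These labels agree along every edge of $H$. Buying their $\nu$ terminal edges and all label edges proves part 1 of Theorem 4.1.

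From now on $\varphi$ is unsatisfiable and $c(E')\le\sqrt\Delta\,\nu$. An edge $uv$ of $H$ is *served* if $\ell_{E'}(\tau_u,\tau_v)\le g$. Since $h'\geq\Delta\nu/4$, part 2 follows from the next lemma.

**Lemma 4.2** *Fewer than $\Delta\nu/8$ edges are served.*

A label is *paid* if its terminal edge is in $E'$. Let $M\le\sqrt\Delta\,\nu$ be the number of paid labels. Two labels are *close* if a walk of at most $g$ label edges joins them.

**Claim 4.3** *(a) Every served edge lies on a short path of $H$ between two vertices that have close paid labels.*

*(b) Let $p$ and $p'$ be close labels, with $p$ a label of $w$. They hold at least $R-gt$ common entries. If $w\in V_\omega$, then both specify all the vectors $z_{\omega,T,b}$, and they agree on them.*

**Proof.** (a) Let $uv$ be served. Cut its route at the terminals that it visits. Each piece joins two close paid labels and projects to a walk in $H$. Replace each such walk by a shortest path of $H$ between its ends. Together these paths form a walk from $u$ to $v$ with at most $g$ edges. Since the girth exceeds $2g$, one of them uses $uv$.

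(b) Project the walk from $p$ to $p'$ to $H$. At most $gt$ positions ever change along it, and the entries in the other positions are preserved by every label edge. All its vertices are within distance $g$ of $w$. So if $w\in V_\omega$, they all see $\omega$, and the vectors $z_{\omega,T,b}$ are preserved too. □

An entry is *popular* if at least $X^{10}$ paid labels hold it. The number of popular entries is at most $MR/X^{10}\le\nu/X^9$. For a paid label $p$, define:

- $U(p)$, the set of positions in which $p$ holds an unpopular entry;
- $Q(p)$, the set of blocks $b$ such that some paid label close to $p$ holds a popular entry $(b,y)$.

Call $p$ *rich* if $|Q(p)|\ge K$. The next claim is the only place where we use that $\varphi$ is unsatisfiable.

**Claim 4.4** *At most $2\nu/X^4$ vertices of $H$ have a rich paid label.*

**Proof.** Let $W$ be the set of these vertices. For each $w\in W$, fix a rich paid label $p_w$ and a set $T_w\subseteq Q(p_w)$ of $K$ blocks. For each $b\in T_w$, fix a popular entry $(b,y^w_b)$ held by a label close to $p_w$.

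Let $I$ be the set of triples $(T,b,y)$ in which $T$ is a set of $K$ blocks, $b\in T$, and $(b,y)$ is popular. Then $|I|\le\nu/X^8$. Let $\chi_w\in\mathbb F^I$ be the indicator vector of $\{(T_w,b,y^w_b):b\in T_w\}$.

For $\omega\in\Omega$, let $\Lambda_\omega:\mathbb F^I\to\mathbb F^\mu$ be the linear map that sends the basis vector $(T,b,y)$ to $\theta_{\omega,T,b}(y)$. These maps have two properties.

*(i) For each $w\in W$, we have $\Lambda_\omega(\chi_w)\ne0$ for more than half of all $\omega$.* All $K$ values $y^w_b$ lie in $\Sigma$. By Lemma 3.5 they do not extend to a table in $\mathcal W$, so $\Psi_{T_w}(y^w)\ne0$. By (2), $\Lambda_\omega(\chi_w)$ is the $\omega$-th symbol of the encoding of this nonzero vector.

*(ii) If $w\in W\cap V_\omega$, then $\Lambda_\omega(\chi_w)=0$.* Let $b\in T_w$. By (3), the label that supplied $(b,y^w_b)$ has $z_{\omega,T_w,b}=\theta_{\omega,T_w,b}(y^w_b)$. By Claim 4.3(b), $p_w$ has the same vector. By (3) for $p_w$, these $K$ vectors sum to zero.

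Order $W$ arbitrarily and choose $\omega$ uniformly. Call $w$ *fresh* if $\chi_w$ is not in the span of the vectors $\chi_{w'}$ with $w'\in W\cap V_\omega$ earlier than $w$. By (ii), a vertex that is not fresh has $\Lambda_\omega(\chi_w)=0$. So by (i), each $w\in W$ is fresh with probability more than $1/2$.

Whether $w$ is fresh depends only on earlier vertices, so it is independent of the event $w\in V_\omega$. The expected number of fresh vertices in $V_\omega$ is therefore at least $X^{-4}|W|/2$. Their vectors are linearly independent, so there are never more than $|I|$ of them. Hence $|W|\le2X^4|I|\le2\nu/X^4$. □

**Proof of Lemma 4.2.** We define three sets of edges of $H$.

- $E_1$ consists of the edges on short paths that start at a vertex with a rich paid label. By Claim 4.4, $|E_1|\le X\cdot2\nu/X^4\le\nu$.
- $E_2$ consists of the edges on short paths whose two ends have paid labels holding a common unpopular entry. For each unpopular entry, apply property 2 of Lemma 3.1 to the set of vertices whose paid labels hold it. These sets have total size at most $MR$, so $|E_2|\le4gMR$.
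- $E_3$ is the union of the sets $F(w,U(p),Q(p))$ over all vertices $w$ and paid labels $p$ of $w$ for which this triple is a profile. Thus $|E_3|\le MB$.

Let $e$ be a served edge outside $E_1\cup E_2$. By Claim 4.3(a), it lies on a short path between vertices $w,w'$ with close paid labels $p,p'$.

Since $e\notin E_1$, neither label is rich. Since $e\notin E_2$, all their common entries are popular, so Claim 4.3(b) gives $|U(p)|,|U(p')|\le gt$. Hence $(w,U(p),Q(p))$ and $(w',U(p'),Q(p'))$ are profiles.

For $j\notin U(p')$, the label $p'$ holds a popular entry in block $(j,w'_j)$. Since $p'$ is paid and close to $p$, this block lies in $Q(p)$. Property 3 of Lemma 3.1 now gives $e\in E_3$.

The number of served edges is therefore at most
$$\nu+(4gR+B)M\le\nu+5B^2\sqrt\Delta\,\nu\le(1+5\Delta^{0.7})\,\nu<\Delta\nu/8.\qquad\Box$$

This completes the proof of Theorem 4.1.

### 4.3 Proofs of the main theorems

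Given $a$, apply Theorem 4.1 with $\epsilon=\delta/a$, where $\delta$ is the constant in ETH. The graph $G$ has $n=O(2^{\epsilon N})$ vertices. So an $O(n^a)$-time algorithm that distinguishes the two cases would refute ETH. If $h'<h$, we add $h-h'$ dummy pairs, each joined by its own edge of zero cost and length.

**Proof of Theorem 1.1.** Let $g$ be the largest integer with $g^{C^2g}\le h$, and put $\Delta=g^C$. Then $h'\le h$. For large $h$ we have $g\ge\log h/(2C^2\log\log h)$.

Give every pair demand $1$, and multiply all fixed costs by $\Delta$. If $\varphi$ is satisfiable, then $\mathrm{OPT}\le\Delta\nu+h'\le5h'$.

If $\varphi$ is unsatisfiable, every solution falls into one of two cases. Either its fixed cost exceeds $\Delta^{3/2}\nu\ge gh'$, or more than half of the $h'$ pairs are at distance greater than $g$. In both cases its total cost exceeds $gh'/2$. So ratio $g/10$ decides satisfiability, and we may take $\eta=1/(20C^2)$. □

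**Proof of Theorem 1.3.** Put $g=\max\{2,\lceil\beta\rceil\}\le2\beta$ and $\Delta=\lfloor h^{1/(Cg)}\rfloor$. If $\eta$ is small enough in terms of $C$ and $h$ is large, then $g^{C^2g}\le h$. Hence $\Delta\ge g^C$ and $h'\le h$. Also
$$\sqrt\Delta\ge h^{1/(4Cg)}\ge h^{1/(8C\beta)}\ge h^{\eta/\beta}.$$

Take $L=1$, for which the instance is feasible. If $\varphi$ is satisfiable, an $(h^{\eta/\beta},\beta)$-approximation returns a set of cost at most $\sqrt\Delta\,\nu$ that connects all pairs within distance $g$. If $\varphi$ is unsatisfiable, there is no such set. □

## 5 A matching algorithm for the budgeted problem

For completeness, we show that junction trees attain the trade-off of Theorem 1.3. The proof combines region growing, as in [3] and [6, Lemma 3.4], with the dynamic program of [12].

**Proposition 5.1** *For every integer $1\le\kappa\le h$, the budgeted problem has a $(2(2h)^{1/\kappa},\,2\kappa+4)$-approximation with running time $2^{O(h)}$ times a polynomial in the input size.*

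**Proof.** Fix an optimum solution, and in it a path $P_i$ of length at most $L$ for each pair. For a set $S$ of pairs put
$$\rho(S)=c\Big(\bigcup_{i\in S}P_i\Big)+|S|\cdot\mathrm{OPT}/h.$$

Let $S_0$ consist of one remaining pair. Let $S_{j+1}$ consist of the remaining pairs whose paths meet a path of $S_j$. Since $\mathrm{OPT}/h\le\rho(S_j)\le2\,\mathrm{OPT}$, some $j<\kappa$ has $\rho(S_{j+1})\le(2h)^{1/\kappa}\rho(S_j)$. Make $S_{j+1}$ a group, rooted at the source of the pair in $S_0$. Remove this group and repeat.

The sets $S_j$ of different groups use disjoint vertices, so their $\rho$-values sum to at most $2\,\mathrm{OPT}$. The groups therefore have total cost at most $2(2h)^{1/\kappa}\mathrm{OPT}$. In each group, every terminal is within distance $(\kappa+1)L$ of the root.

The algorithm rounds lengths down to multiples of $L/n$. For every set of terminals, every root and every radius up to $(\kappa+1)L$, it computes a cheapest subgraph that joins the set to the root within that rounded radius. The recurrence either splits the set at the root or moves the root along one edge. A second dynamic program over sets of pairs then finds the cheapest partition into rooted groups.

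Rounding changes the length of a simple path by at most $L$. So every pair is connected within distance $2(\kappa+2)L$. □

## 6 Discussion and Future Work

A factor $\log\log h$ separates Theorem 1.1 from the $O(\log h)$ ratio of [15]. By Proposition 5.1, a reduction with a common length bound, as in Theorem 4.1, cannot give a gap $\omega(\log h/\log\log h)$ in both cost and length unless ETH fails.

Our constant $\eta$ depends on the exponent $a$ of the running time, because each label holds a fraction $1/q$ of the table. We have not shown that one constant works for all exponents. We also do not know whether ETH can be replaced by $FPT\ne W[1]$.

Finally, the reduction uses non-uniformity in an essential way: terminal edges have only a fixed cost, and label edges have only a length. It leaves open whether the uniform problem has a constant-factor approximation in time $f(h)\,n^{O(1)}$.
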